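\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eexp}{\mathrm{e}}
\newcommand{\Chat}{\widehat{C}}
\newcommand{\CML}{\widehat{C}_{\mathrm{ML}}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Binom}{\mathrm{Binom}}

\begin{document}

\title{A Short Proof of the Information Limits\\ for Recovering a Hidden Community}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the hidden community model, one observation is made on each pair of $n$
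indices. Its law is $P$ if the pair lies in an unknown set of size $K$, and $Q$
if it does not. Hajek, Wu and Xu found the sharp thresholds for weak and exact
recovery of this set, with $K$, $P$ and $Q$ all varying with $n$. We give a short,
self-contained proof of both theorems, in both directions, under the original
hypotheses. Sufficiency for exact recovery comes from taking the expectation of
one pointwise inequality. In the converse, the Cauchy--Schwarz inequality disposes
of the dependence between members of the community. The argument uses no sample
splitting, no voting step and no case distinction on the size of $K$.
\end{abstract}

\section{Introduction}

When data consist of measurements on pairs of objects, such as contacts between
people or correlations between genes, a basic task is to locate a group whose
internal measurements behave differently from the rest. The following model
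\cite{DM15,HWX17} is a standard idealization of this task.

\begin{definition}[Hidden Community Model]
The parameters are integers $2\le K<n$ and two distributions $P,Q$ on the same
space. The community $C^*$ is a uniformly random $K$-element subset of $[n]$.
Conditionally on $C^*$, the data are independent variables $A_{ij}=A_{ji}$, one for
each pair $i\ne j$, with law $P$ when $\{i,j\}\subset C^*$ and law $Q$ for every
other pair.
\end{definition}

The leading examples are the planted dense subgraph, with $P=\Bern(p)$ and
$Q=\Bern(q)$, and submatrix localization, with $P=\mathcal N(\mu,1)$ and
$Q=\mathcal N(0,1)$. The parameters $K,P,Q$ are known and may vary with $n$.
An estimator is a set $\Chat=\Chat(A)\subset[n]$, and there are two standards of
success.

\begin{definition}[Exact Recovery]
Recovery by $\Chat$ is \emph{exact} if $\Prob\{\Chat=C^*\}\to1$.
\end{definition}

\begin{definition}[Weak Recovery]
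Recovery by $\Chat$ is \emph{weak} if $|\Chat\triangle C^*|/K\to0$ in probability.
\end{definition}

Hajek, Wu and Xu \cite{HWX17} determined, with sharp constants, when each standard
can be met. Their condition for exact recovery has a simple meaning. Score each
index by the log likelihood ratio of its entries toward $C^*$; then members should
score above $\log\frac nK$ and nonmembers below it. Most of the work in their proof
goes into two dependence problems that stand between this picture and a theorem.
The purpose of this paper is to settle each problem in a few lines.

\begin{itemize}
\item \emph{Sufficiency.} A rival to $C^*$ deletes a set $S$ and inserts a set $T$,
and the gain from inserting $T$ depends on $S$. The proof in \cite{HWX17} avoids
this by constructing a two-stage algorithm. That requires withholding blocks of
indices, proving weak recovery a second time for a community of random size, and
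analyzing a vote among partly misclassified indices. We instead bound the
indicator of an error by three sums of exponentials (Lemma~\ref{lmm:three}). The
dependence appears only in the third sum, whose mean is essentially the product of
the means of the other two.

\item \emph{Necessity.} The scores of the members are dependent, because any two
share an entry. The proof in \cite{HWX17} passes to a block of $K/\log K$ members,
controls the entries inside the block, and carries the resulting corrections
through its large deviation estimates. We use only that each entry occurs in two
scores. By Cauchy--Schwarz, $K$ such scores are at least as likely to include a low
one as $K/2$ independent scores would be (Lemma~\ref{lmm:finner}).
\end{itemize}

We also give a compact proof of the weak recovery theorem, so no result of
\cite{HWX17} is assumed. The voting algorithm of that paper has independent
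computational interest, which we do not pursue.

\subsection{Related Work}

Thresholds for exact recovery were obtained up to constant factors in
\cite{KBRS11,CX16}, and with sharp constants for a Gaussian submatrix in
\cite{BIS15} and for a dense subgraph of linear size in \cite{HWX16}. The general
results, Theorems~\ref{thm:weak} and~\ref{thm:exact} below, are those of
\cite{HWX17}. The two-stage method was extended to side information in
\cite{SN18}. Hou and Liu \cite{HL26} treat weak recovery for a broad class of hidden
sparse graphs, but not exact recovery.

The closest earlier treatment is the survey of Wu and Xu \cite[Section 3.2]{WX21}.
It already replaces the two-stage algorithm by a direct union bound for the
maximum likelihood estimator, organized by distance from $C^*$, and it illustrates
the converse in the Bernoulli case. Direct analyses for particular distributions
also appear in \cite{ABH16,DGMS22,PK24}. We follow this plan and claim no novelty for
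it, nor for the device of adding and subtracting the entries between $S$ and $T$.
What we add is inequality \eqref{eq:pointwise}, which makes a separate estimate of
those entries unnecessary and works with one threshold and one tilt.

The other tools are classical. Refuting exact recovery by exchanging one member
for one nonmember is the strategy of \cite{ABH16,HWX16,HWX17}. We shorten it with a
special case of Finner's inequality \cite{Finner92}, whose form for events is
familiar from read-$k$ families \cite{GLSS15}. Lower bounds by tilting and
Chebyshev's inequality are as in Shannon, Gallager and Berlekamp \cite{SGB67}. For
weak recovery we keep the outline of \cite{HWX17}. We compress its union bound with
Gallager's inequality $\min\{1,x\}\le x^\rho$ \cite{Gallager65}, its genie argument
with one use of data processing, and its rate-distortion argument with a variational
form of Fano's method (see, e.g., \cite{GMS20}).

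\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and call a $K$-element subset of $[n]$ a $K$-set.
Limits are taken as $n\to\infty$, and logarithms have base $\eexp$. The
Kullback--Leibler divergence is $D(\cdot\|\cdot)$, and
$d(a\|b)=D(\Bern(a)\|\Bern(b))$. We use two textbook consequences of Jensen's
inequality: for probability measures $\mu,\nu$, an event $G$ and a bounded
measurable function $f$,
\begin{equation}\label{eq:KL}
D(\mu\|\nu)\ge d\big(\mu(G)\,\|\,\nu(G)\big),
\qquad
D(\mu\|\nu)\ge \Expect_\mu[f]-\log\Expect_\nu[\eexp^f].
\end{equation}

\section{Overview of Main Results}

\subsection{The Maximum Likelihood Estimator and the Assumptions}

As in \cite{HWX17}, the standing assumptions are that $K\ge2$, that
$\limsup K/n<1$, and that $D(P\|Q)$ and $D(Q\|P)$ are finite. Put
$L=\log\frac{dP}{dQ}$ and $L_{ij}=L(A_{ij})$. For $B\subset[n]$, let
\[
e(B)=\sum_{i,j\in B:\ i<j}L_{ij}.
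\]
The posterior probability of a $K$-set $B$ is proportional to $\exp(e(B))$. The
maximum likelihood estimator $\CML$ is a $K$-set maximizing $e$, with ties broken
in any way. Define
\[
\psi(\lambda)=\log\Expect_Q[\eexp^{\lambda L}]
=\log\Expect_P[\eexp^{-(1-\lambda)L}],
\qquad
E_Q(\theta)=\sup_{\lambda\in\reals}\{\lambda\theta-\psi(\lambda)\}.
\]
Under the tilted law $dQ_\lambda=\eexp^{\lambda L-\psi(\lambda)}dQ$, the variable
$L$ has mean $\psi'(\lambda)$ and variance $\psi''(\lambda)$. In particular $\psi$
is convex, with $\psi(0)=\psi(1)=0$, $\psi'(0)=-D(Q\|P)$ and $\psi'(1)=D(P\|Q)$.
The regularity condition is that of \cite{HWX17}.

\begin{assumption}\label{ass:reg}
For some constant $\kappa$ not depending on $n$,
\[
\psi''(\lambda)\le\kappa\min\{D(P\|Q),D(Q\|P)\}
\qquad\text{whenever } -1\le\lambda\le1.
\]
\end{assumption}

Increasing $\kappa$ if necessary, we take $\kappa\ge1$. We abbreviate
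\[
D=D(P\|Q),\qquad \gamma=\frac1K\log\frac nK,\qquad R=K\,E_Q(\gamma).
\]

\subsection{Weak Recovery}

The threshold for weak recovery is expressed through $D$.

\begin{theorem}[{\cite[Theorem 1]{HWX17}}]\label{thm:weak}
Let Assumption~\ref{ass:reg} hold, and set $\epsilon=1/\sqrt{KD}$. The conditions
\begin{equation}\label{eq:weak-suff}
KD\to\infty
\quad\text{and}\quad
\liminf_{n\to\infty}\frac{(K-1)D}{\log(n/K)}>2
\end{equation}
imply that
$\Prob\{|\CML\triangle C^*|\le2K\epsilon\}\ge1-\eexp^{-\Omega(K/\epsilon)}$.
Conversely, an estimator with $\Expect|\Chat\triangle C^*|=o(K)$ can exist only if
\begin{equation}\label{eq:weak-nec}
KD\to\infty
\quad\text{and}\quad
\liminf_{n\to\infty}\frac{(K-1)D}{\log(n/K)}\ge2.
\end{equation}
\end{theorem}

\subsection{Exact Recovery}

Exact recovery calls for one more condition, expressed through $R$.

\begin{theorem}[{\cite[Theorem 2]{HWX17}}]\label{thm:exact}
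Let Assumption~\ref{ass:reg} hold. Then \eqref{eq:weak-suff} and
\begin{equation}\label{eq:exact-suff}
\liminf_{n\to\infty}\frac{R}{\log n}>1
\end{equation}
together imply that $\Prob\{\CML=C^*\}\to1$. Conversely, an estimator with
$\Prob\{\Chat=C^*\}\to1$ can exist only if \eqref{eq:weak-nec} holds and
\begin{equation}\label{eq:exact-nec}
\liminf_{n\to\infty}\frac{R}{\log n}\ge1.
\end{equation}
\end{theorem}

Section~\ref{sec:assumption} records what is needed from Assumption~\ref{ass:reg}.
The two theorems are then proved in Sections~\ref{sec:weak} and~\ref{sec:exact}.

\section{Consequences of the Assumption on $P$ and $Q$}\label{sec:assumption}

\begin{lemma}\label{lmm:psi}
Under Assumption~\ref{ass:reg},
\begin{gather}
-\rho D\le\psi(1-\rho)\le-\rho D+\tfrac12\kappa\rho^2D
\qquad\text{for } 0\le\rho\le2, \label{eq:taylor}\\
D+D(Q\|P)\le\kappa D,\qquad KD\le2\kappa R. \label{eq:compare}
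\end{gather}
If $\gamma<D$, there is an $s\in(0,1)$ such that
\begin{equation}\label{eq:s}
\psi'(s)=\gamma,\qquad E_Q(\gamma)=s\gamma-\psi(s),\qquad -D\le\psi(s)\le0.
\end{equation}
\end{lemma}

\begin{proof}
Taylor's theorem at $1$, with $0\le\psi''\le\kappa D$, gives \eqref{eq:taylor}.
Next, $D+D(Q\|P)=\psi'(1)-\psi'(0)\le\kappa D$. Since $\gamma>0$, the choice
$\lambda=1-1/\kappa$ and \eqref{eq:taylor} give
$E_Q(\gamma)\ge-\psi(1-1/\kappa)\ge D/(2\kappa)$. Finally, if $\gamma<D$ then
$\psi'(0)<\gamma<\psi'(1)$, so $\psi'(s)=\gamma$ for some $s\in(0,1)$. This $s$
maximizes the concave function $\lambda\gamma-\psi(\lambda)$. The bounds on $\psi(s)$
follow from \eqref{eq:taylor} and convexity.
\end{proof}

Each of \eqref{eq:weak-suff} and \eqref{eq:weak-nec} implies $\gamma<D$ for all large $n$.

\section{Weak Recovery for General $P$ and $Q$}\label{sec:weak}

This section proves Theorem~\ref{thm:weak}. We first fix notation that is used again
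in Section~\ref{sec:exact}. Condition on $C^*$. Every other $K$-set has the form
$(C^*\setminus S)\cup T$, where $S\subset C^*$, $T\subset[n]\setminus C^*$ and
$|S|=|T|=k$ for some $1\le k\le K$. The loss and the gain in this exchange are
\[
X_S=e(C^*)-e(C^*\setminus S),
\qquad
Y_{S,T}=e\big((C^*\setminus S)\cup T\big)-e(C^*\setminus S).
\]
Each is a sum of
\[
m=k(K-k)+\binom k2\ \ge\ \frac{k(K-1)}2
\]
independent copies of $L$. The terms of $X_S$ come from pairs inside $C^*$ and are
drawn under $P$. The terms of $Y_{S,T}$ come from other pairs and are drawn under $Q$.
Let
\[
F_k=\{Y_{S,T}\ge X_S\text{ for some $S,T$ of size $k$}\}.
\]
If $|\CML\triangle C^*|=2k$, then $F_k$ occurs.

\paragraph{Sufficiency}
Fix $S$ and condition on $X_S$. Since $\Expect[\eexp^{Y_{S,T}}]=1$, Markov's
inequality and a union bound show that some $T$ has $Y_{S,T}\ge X_S$ with
probability at most $\min\{1,\binom nk\eexp^{-X_S}\}$. For $\rho\in[0,1]$ we have
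$\min\{1,x\}\le x^\rho$, so averaging and summing over $S$ gives
\begin{equation}\label{eq:gallager}
\Prob(F_k)\le\binom Kk\binom nk^{\rho}\eexp^{m\psi(1-\rho)}.
\end{equation}
By \eqref{eq:weak-suff}, there is a constant $\eta\in(0,1)$ such that, for large $n$,
we have $\log\frac nK\le(1-\eta)\frac{(K-1)D}2$ and $\epsilon\le1$. Take
$\rho=\eta/\kappa$, so that $\psi(1-\rho)\le-\rho(1-\eta/2)D$ by \eqref{eq:taylor}.
For $k>\epsilon K$, the inequality $\binom ak\le(\eexp a/k)^k$ then yields
\[
\Prob(F_k)^{1/k}
\le\Big(\frac{\eexp}{\epsilon}\Big)^{2}
\exp\Big(\rho\log\frac nK-\rho\Big(1-\frac\eta2\Big)\frac{(K-1)D}2\Big)
\le\eexp^2KD\,\exp\Big(-\frac{\rho\eta(K-1)D}4\Big).
\]
As $KD\to\infty$ and $K-1\ge K/2$, the right side is eventually at most
$\eexp^{-cKD}\le\frac12$, where $c=\rho\eta/9$. Summing the geometric series gives
\begin{equation}\label{eq:far}
\Prob\{|\CML\triangle C^*|>2K\epsilon\}
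\le\sum_{k>\epsilon K}\Prob(F_k)
\le2\eexp^{-c\epsilon K^2D}=2\eexp^{-cK/\epsilon}.
\end{equation}
This is the required bound, because $K/\epsilon\to\infty$.\qed

\paragraph{Necessity}
Replacing $\Chat$ by a nearest $K$-set at most doubles $|\Chat\triangle C^*|$. We
may therefore assume that $|\Chat|=K$ and $\Expect|\Chat\setminus C^*|=\delta K$,
where $\delta\to0$. We compare the data with two alternatives.

First, choose $I\in C^*$ and $J\notin C^*$ uniformly, independently of each other and
of $A$ given $C^*$. Let $A'$ be data generated from the community
$C'=(C^*\setminus\{I\})\cup\{J\}$. The exchange turns the laws of $K-1$ entries from
$P$ to $Q$, and those of $K-1$ others from $Q$ to $P$. So the divergence between the
laws of $(C^*,I,J,A)$ and $(C^*,I,J,A')$ is $(K-1)(D+D(Q\|P))$. We have
$\Prob\{I\in\Chat(A)\}=1-\delta$. Also, $C'$ is a uniform $K$-set and $I$ is uniform
outside it, so $\Prob\{I\in\Chat(A')\}=\delta K/(n-K)\to0$. By \eqref{eq:compare}
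and the first inequality in \eqref{eq:KL},
\[
\kappa(K-1)D\ge d\Big(1-\delta\,\Big\|\,\frac{\delta K}{n-K}\Big)\to\infty.
\]

Second, let $\mu$ be the law of $(C^*,A)$. Let $\nu$ be the law under which $C^*$ is
uniform and the entries are i.i.d.\ from $Q$, independently of $C^*$. Then
$D(\mu\|\nu)=\binom K2D$. Take $f=|\Chat\cap C^*|\log\frac nK$. Under $\nu$ and given
$A$, the intersection $\Chat\cap C^*$ equals a given $B\subset\Chat$ with probability
at most $\Prob\{B\subset C^*\}\le(K/n)^{|B|}$. There are $2^K$ such sets $B$, so
$\Expect_\nu[\eexp^f]\le2^K$. The second inequality in \eqref{eq:KL}, divided by
$K$, gives
\[
\frac{(K-1)D}2+\log2\ge(1-\delta)\log\frac nK.
\]
Since $(K-1)D\to\infty$, the left side is $(1+o(1))(K-1)D/2$, and
\eqref{eq:weak-nec} follows.\qed

\section{Exact Recovery for General $P$ and $Q$}\label{sec:exact}

We prove the two directions of Theorem~\ref{thm:exact} in turn. Each rests on a
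bound that holds for finite $n$.

\subsection{The Sufficient Condition and the Three-Term Bound}

Exchanges of more than $\epsilon K$ indices are excluded by \eqref{eq:far}. The
next lemma excludes the smaller ones.

\begin{lemma}\label{lmm:three}
If Assumption~\ref{ass:reg} holds and $\gamma<D$, then for $1\le k\le K$,
\[
\Prob(F_k)\le3\exp\big(-k(R-\log n-2\kappa kD)\big).
\]
\end{lemma}

\begin{proof}
Let $Z_{S,T}=\sum_{i\in S,\,j\in T}L_{ij}$, a sum of $k^2$ copies of $L$ drawn under
$Q$. The variables $X_S$, $Y_{S,T}$ and $Z_{S,T}$ involve disjoint sets of entries,
so they are independent. Moreover,
\[
W_T:=e(C^*\cup T)-e(C^*)=Y_{S,T}+Z_{S,T}
\]
does not depend on $S$. With $s$ as in \eqref{eq:s} and $t=kK\gamma=k\log\frac nK$, set
\[
u_S=\eexp^{(1-s)(t-X_S)},\qquad v_T=\eexp^{s(W_T-t)}.
\]
We claim that, with sums over sets of size $k$,
\begin{equation}\label{eq:pointwise}
\mathbf 1_{F_k}\le\sum_Su_S+\sum_Tv_T+\sum_{S,T}u_Sv_T\,\eexp^{-Z_{S,T}}.
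\end{equation}
Indeed, suppose $Y_{S,T}\ge X_S$. If $X_S\le t$ then $u_S\ge1$, and if $W_T\ge t$
then $v_T\ge1$. Otherwise $t-X_S$ and $W_T-t$ are both negative, and since $0<s<1$,
\[
u_Sv_T\,\eexp^{-Z_{S,T}}\ge\eexp^{(t-X_S)+(W_T-t)-Z_{S,T}}=\eexp^{Y_{S,T}-X_S}\ge1.
\]

Now take expectations. By independence,
\begin{gather*}
\Expect[u_S]=\eexp^{(1-s)t+m\psi(s)},\qquad
\Expect[v_T]=\eexp^{-st+(m+k^2)\psi(s)},\\
\Expect\big[u_Sv_T\,\eexp^{-Z_{S,T}}\big]
=\Expect[u_S]\;\eexp^{-st+m\psi(s)+k^2\psi(s-1)}.
\end{gather*}
There are at most $K^k$ sets $S$ and $n^k$ sets $T$, and $K^k\eexp^t=n^k$. Also
$\psi(s)\le0$, and $\psi(s-1)\le2\kappa D$ by \eqref{eq:taylor}. Hence
\[
\Prob(F_k)\le2x+\big(x\,\eexp^{\kappa k^2D}\big)^2,
\qquad\text{where } x=n^k\eexp^{-st+m\psi(s)}.
\]
Since $m\ge kK-k^2$, \eqref{eq:s} gives $-st+m\psi(s)\le-kR+k^2D$. Thus
$x\,\eexp^{\kappa k^2D}\le y:=\exp(-k(R-\log n-2\kappa kD))$, and
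$\Prob(F_k)\le\min\{1,2y+y^2\}\le3y$.
\end{proof}

\begin{proof}[Proof of the Sufficiency Part of Theorem~\ref{thm:exact}]
For $k\le\epsilon K$, \eqref{eq:compare} gives
$2\kappa kD\le2\kappa\sqrt{KD}\le3\kappa^2\sqrt R$. By \eqref{eq:exact-suff},
\[
\Delta:=R-\log n-3\kappa^2\sqrt R\to\infty.
\]
For large $n$, Lemma~\ref{lmm:three} and \eqref{eq:far} therefore show that
\[
\Prob\{\CML\ne C^*\}\le3\sum_{k\ge1}\eexp^{-k\Delta}+2\eexp^{-cK/\epsilon}\to0.\qedhere
\]
\end{proof}

\begin{remark}
It is natural to try to show separately that $Z_{S,T}\ge-o(k\log n)$ for all $S,T$.
However, Assumption~\ref{ass:reg} controls $\Expect_Q[\eexp^{-\lambda L}]$ only up to
$\lambda=1$, and the resulting tail bound is too weak for a union bound over $S$
and $T$. In \eqref{eq:pointwise}, the factors $u_S$ and $v_T$ pay for that union bound.
\end{remark}

\subsection{The Necessary Condition}

We begin with the special case of Finner's inequality \cite{Finner92} that we need,
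and include its proof.

\begin{lemma}\label{lmm:finner}
Let $f_1,\dots,f_K$ be bounded nonnegative measurable functions of finitely many
independent random variables, each variable being an argument of exactly two of
the functions. Then $\Expect\big[\prod_if_i\big]\le\prod_i(\Expect[f_i^2])^{1/2}$.
\end{lemma}

\begin{proof}
Choose a variable, let $f_i$ and $f_j$ be the functions that use it, and let
$\Expect'$ denote integration over that variable alone. By Cauchy--Schwarz,
$\Expect'[f_if_j]\le(\Expect'[f_i^2])^{1/2}(\Expect'[f_j^2])^{1/2}$. Replace $f_i$
and $f_j$ by these two factors. This removes the variable, does not decrease the
left side of the claim, and leaves the right side unchanged. When no variable
remains, the two sides are equal.
\end{proof}

Let $\Sigma$ be a sum of $K-1$ independent copies of $L$. We write $P[\cdot]$,
$Q[\cdot]$ or $Q_s[\cdot]$ according to the law of the underlying samples.

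\begin{lemma}\label{lmm:converse}
Let $\tau\in\reals$, $\alpha=P[\Sigma\le\tau]$ and $\beta=Q[\Sigma\ge\tau]$, and
suppose $\beta>0$. Then every estimator satisfies
\[
\Prob\{\Chat=C^*\}\le\eexp^{-K\alpha/2}+\frac1{(n-K)\beta}.
\]
\end{lemma}

\begin{proof}
Let $N\ge1$ be the number of $K$-sets $B$ with $e(B)\ge e(C^*)$. Given $A$, suppose
the largest posterior probability is $\pi$ and is attained by $M$ sets. Each of
them contributes $\pi/M$ to $\Expect[1/N\mid A]$. Therefore
$\Prob\{\Chat=C^*\mid A\}\le\pi\le\Expect[1/N\mid A]$, and it suffices to bound
$\Expect[1/N]$.

Condition on $C^*$. Each $X_{\{i\}}$ with $i\in C^*$ is distributed as $\Sigma$ under
$P$, and each entry inside $C^*$ occurs in exactly two of these sums.
Lemma~\ref{lmm:finner}, applied to indicators, gives
\[
\Prob\{X_{\{i\}}>\tau\text{ for all }i\in C^*\}\le(1-\alpha)^{K/2}\le\eexp^{-K\alpha/2}.
\]
On this event use $1/N\le1$. On its complement, condition on all entries inside
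$C^*$ and take the least $i$ with $X_{\{i\}}\le\tau$. The variables
$Y_{\{i\},\{j\}}$, $j\notin C^*$, are then independent and distributed as $\Sigma$
under $Q$. So the number $V$ of them that are at least $\tau$ is
$\Binom(n-K,\beta)$, and $N\ge1+V$. Finally,
\[
\Expect\Big[\frac1{1+V}\Big]=\int_0^1\Expect[z^V]\,dz
=\int_0^1(1-\beta+\beta z)^{n-K}dz\le\frac1{(n-K)\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the Necessity Part of Theorem~\ref{thm:exact}]
Suppose $\Prob\{\Chat=C^*\}\to1$. We may assume $|\Chat|=K$, and then
$\Expect|\Chat\triangle C^*|\le2K\,\Prob\{\Chat\ne C^*\}=o(K)$.
Theorem~\ref{thm:weak} gives \eqref{eq:weak-nec}, so for large $n$ there is an $s$
as in \eqref{eq:s}.

Under $Q_s$, the sum $\Sigma$ has mean $(K-1)\gamma$ and variance at most
$\kappa KD\le2\kappa^2R$. Put $w=3\kappa\sqrt R$. By Chebyshev's inequality, the
event $G=\{|\Sigma-(K-1)\gamma|\le w\}$ has $Q_s[G]\ge\frac34$. Let $\tau$ be a
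median of $\Sigma$ under $Q_s$. Then $G\cap\{\Sigma\le\tau\}$ and
$G\cap\{\Sigma\ge\tau\}$ each have $Q_s$-probability at least $\frac14$. On $G$, the
densities of $P^{\otimes(K-1)}$ and $Q^{\otimes(K-1)}$ with respect to
$Q_s^{\otimes(K-1)}$ are, respectively,
\begin{align*}
\eexp^{(1-s)\Sigma+(K-1)\psi(s)}
&\ge\eexp^{-(K-1)(E_Q(\gamma)-\gamma)-w}\ge\frac nK\,\eexp^{-R-w},\\
\eexp^{-s\Sigma+(K-1)\psi(s)}
&\ge\eexp^{-(K-1)E_Q(\gamma)-w}\ge\eexp^{-R-w}.
\end{align*}
In the last step of each line we replaced $K-1$ by $K$, which is valid because
$E_Q(\gamma)\ge\gamma-\psi(1)=\gamma>0$. For this $\tau$, the quantities in
Lemma~\ref{lmm:converse} therefore satisfy
\begin{equation}\label{eq:tails}
\min\{K\alpha,\,n\beta\}\ge\tfrac14\exp\big(\log n-R-3\kappa\sqrt R\big).
\end{equation}
If \eqref{eq:exact-nec} fails, the right side tends to infinity along a
subsequence. Since $n-K=\Omega(n)$, Lemma~\ref{lmm:converse} gives
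$\Prob\{\Chat=C^*\}\to0$ along that subsequence, a contradiction.
\end{proof}

\begin{remark}
The proofs give slightly more than Theorem~\ref{thm:exact}. Suppose
Assumption~\ref{ass:reg} and \eqref{eq:weak-suff} hold. If
$R\ge\log n+4\kappa^2\sqrt{\log n}$, then $\Delta\to\infty$, so $\CML$ achieves exact
recovery. If $R\le\log n-4\kappa^2\sqrt{\log n}$, then the right side of
\eqref{eq:tails} diverges, so the success probability of every estimator tends to
zero. The transition thus takes place within $O(\sqrt{\log n})$ of $R=\log n$.
\end{remark}

\end{document}
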